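# Parallel Deflation in One Recurrence: A Short Proof of Self-Correcting Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel rank-1 deflation fits all components of a low-rank regression at once, each against a residual formed from the current estimates of the earlier ones. Su, Liao and Kyrillidis [1] showed that the error of each component decays exponentially after a warm-up. Their proof combines the perturbation theorems of Weyl and Wedin with three coupled recursions and two surrogate sequences. We give a self-contained proof consisting of two short lemmas and one induction. The best rank-1 fit satisfies a Lipschitz estimate at the clean target for perturbations of *any* size, so the total error obeys one linear recurrence in every active round. We recover the theorem with its original assumptions, rates and warm-up schedule. The argument also shortens the warm-up and improves the bound $3\mathcal R_k(\ell-s_k+2)m_k^{\ell-s_k+1}$ to $2\mathcal R_k m_k^{\ell-s_k+1}$.

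## 1 Introduction

Deflation builds a low-rank model by fitting a rank-1 term, subtracting it, and repeating. The fine-tuning method AdaPaD [1] runs these fits concurrently. In each round, worker $k$ subtracts the most recent estimates of workers $1,\dots,k-1$ from the data and improves its own fit to what remains. The main theorem of [1] states that every worker converges to its ideal component, although its target keeps moving.

The proof in [1] controls the effect of the moving target only after that target has come within half a spectral gap of its limit. It must therefore locate the round at which this happens, anchor a surrogate sequence there, and move the anchor to a later round at which the decay estimate starts. The polynomial factors that arise are handled with the Lambert $W$ function.

**Key insight: a mismatch bound valid in every round.** We compare rank-1 fits through their objective values and never track singular vectors. The resulting estimate needs no smallness hypothesis. It gives, for the error $G_{k,\ell}$ of worker $k$ in round $\ell$,

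$$
G_{k,\ell}\le \mathcal F_k\,G_{k,\ell-1}+4\kappa_k\sum_{j<k}G_{j,\ell-1},
$$

where $\mathcal F_k$ is the contraction factor of the subroutine and $\kappa_k$ is the inverse relative gap. By induction on $k$, the sum is bounded by a geometric sequence. Adding a multiple of that sequence to $G_{k,\ell}$ gives a quantity that contracts in each round, and the theorem follows.

**Contributions.**

- **C1. A short proof** (Appendices A.1 and A.2). It uses the singular value decomposition, Cauchy–Schwarz, and the nonexpansiveness of projection onto a ball. No lemma of [1] and no perturbation theorem is invoked.
- **C2. A stronger guarantee** (Theorem 1). The decay is purely geometric. The warm-up schedule of [1] satisfies our hypothesis, so the original theorem follows with its exact constants (Corollary 2).

**Related work.**

*Deflation-based methods.* Error propagation in sequential rank-1 regression is studied by Vandchali, Liao and Kyrillidis [2]. Liao, Su and Kyrillidis [3] analyze parallel deflation for PCA using the Davis–Kahan theorem, surrogate sequences and Lambert-$W$ warm-ups. The proof in [1] adapts that scheme to regression and is the only earlier proof of the theorem that we know. We keep its error quantities, its rates $m_k$, and its elementary uses of the projection and the triangle inequality.

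*Variational perturbation bounds.* The ideas behind Lemma 4 are known. Vu and Lei [4, Lemma 4.2 and Corollary 4.1] replace the Davis–Kahan and Weyl theorems by a curvature inequality combined with optimality. Our curvature inequality (10) is the rank-1 case of the inner-product condition of Barber and Ha [5] for rank constraints, which descends from Federer's sets of positive reach [6]. We prove it directly in one display. Absorbing a decaying input into a Lyapunov function, as our induction does, is a standard device for cascades of stable systems.

## 2 Background and Problem Setup

**Low-Rank Regression.** We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\|\cdot\|_2$ for the spectral norm. Let $X\in\mathbb R^{d\times n}$, $W^\star\in\mathbb R^{p\times d}$ and $Y=W^\star X$. The theorem concerns the factors $(a,b)$ only through the product $ba^\top X$, so we work in the set

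$$
\mathcal M=\{ba^\top X: a\in\mathbb R^d,\ b\in\mathbb R^p\}.
$$

Write the singular value decomposition as $Y=\sum_j Z_j^\star$, with $Z_j^\star=\sigma_ju_jv_j^\top$ and $\sigma_1\ge\sigma_2\ge\cdots$. Terms beyond the rank of $Y$ are zero. The *ideal component* $Z_k^\star=u_ku_k^\top W^\star X$ lies in $\mathcal M$.

**Targets and Errors.** Let $Z_{k,\ell}\in\mathcal M$ be the estimate of worker $k\in[r]$ after round $\ell$. The *clean* and *current* targets are

$$
Y_k^\star=Y-\sum_{j<k}Z_j^\star,\qquad Y_{k,\ell}=Y-\sum_{j<k}Z_{j,\ell-1}.
$$

The *ideal fit* is any minimizer

$$
\bar Z_{k,\ell}\in\operatorname*{arg\,min}_{Z\in\mathcal M}\|Y_{k,\ell}-Z\|. \tag{1}
$$

It need not be unique. The *total error* is $G_{k,\ell}=\|Z_{k,\ell}-Z_k^\star\|$, and the *deflation mismatch* is $B_{k,\ell}=\|\bar Z_{k,\ell}-Z_k^\star\|$. Subtracting the two targets gives

$$
\|Y_{k,\ell}-Y_k^\star\|\le\sum_{j<k}G_{j,\ell-1}. \tag{2}
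$$

### 2.1 Assumptions

The hypotheses are those of [1].

**Assumption 1 (Contraction).** For each $k$ there is $\mathcal F_k\in(0,1)$ such that, in every round $\ell\ge k$, the output $\tilde Z_{k,\ell}$ of the rank-1 subroutine obeys

$$
\|\tilde Z_{k,\ell}-\bar Z_{k,\ell}\|\le\mathcal F_k\|Z_{k,\ell-1}-\bar Z_{k,\ell}\|. \tag{3}
$$

**Assumption 2 (Spectral Gap).** We have $\sigma_1=1$, and $\mathcal T_k:=\sigma_k-\sigma_{k+1}>0$ for $k\in[r]$.

**Assumption 3 (Projection Radius).** The radius used by the algorithm is $Q\ge2$.

Set

$$
\kappa_k=\sigma_k/\mathcal T_k\ge 1,\qquad C_k=3\kappa_k+1,\qquad \mathcal R_k=Q+\sigma_k .
$$

In [1], $\mathcal R_k$ serves as a bound on the error in every round, including round $0$. We likewise take $G_{k,0}\le\mathcal R_k$, which holds whenever $\|Z_{k,0}\|\le Q$. Some such convention is needed, since the theorem bounds $G_{1,0}$. Remark 1 covers arbitrary starting points.

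## 3 The Algorithm

**Parallel Rank-1 Deflation** [1, Algorithm 1]. In round $\ell\ge1$, each worker $k>\ell$ keeps its estimate, and each worker $k\le\ell$ does the following.

1. Form the target $Y_{k,\ell}$.
2. Run the subroutine on this target, starting from $Z_{k,\ell-1}$, to obtain $\tilde Z_{k,\ell}\in\mathcal M$.
3. Set $Z_{k,\ell}=\Pi_Q(\tilde Z_{k,\ell})$, where $\Pi_Q$ is the projection onto $\{Z:\|Z\|\le Q\}$.

Every estimate either is an initial one or has norm at most $Q$. Hence

$$
G_{k,\ell}\le\mathcal R_k\qquad\text{for all }\ell\ge0. \tag{4}
$$

## 4 Theoretical Guarantees

**Main Convergence Result.** As in [1], define the rates

$$
m_1=\mathcal F_1,\qquad m_{k+1}=\max\Bigl\{\mathcal F_{k+1},\ \frac{1+k\,m_k}{k+1}\Bigr\}. \tag{5}
$$

They satisfy $\mathcal F_k\le m_k<1$ and $m_{k+1}-m_k\ge(1-m_k)/(k+1)>0$.

**Theorem 1 (Geometric Convergence).** *Under Assumptions 1–3, let $s_1=1$ and let $s_2,\dots,s_r$ be any integers with*

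$$
m_k^{\,s_{k+1}-s_k}\le\frac{1-m_k}{12k(k+1)\,\kappa_{k+1}}\qquad(1\le k<r). \tag{6}
$$

*Then, for every $k\in[r]$ and $\ell\ge s_k-1$,*

$$
G_{k,\ell}\le2\mathcal R_k\,m_k^{\ell-s_k+1}. \tag{7}
$$

The shortest schedule allowed by (6) is

$$
s_{k+1}-s_k=\left\lceil\frac{\log\bigl(12k(k+1)\kappa_{k+1}/(1-m_k)\bigr)}{\log(1/m_k)}\right\rceil
=\widetilde{\mathcal O}\!\left(\frac{\log(kC_{k+1})}{1-m_k}\right).
$$

This is within the $\widetilde{\mathcal O}$ warm-up stated in [1, Theorem 1], and it does not need the additional term $(k+1)m_k/(1-m_k)$ found there. That statement abbreviates an explicit schedule [1, Appendix D.2], which we also recover. Put $\lambda_j=\log(1/m_j)$. For $0<a\le1/e$, let $\hat W(a)=-W_{-1}(-a)$, the solution $w\ge1$ of $we^{-w}=a$.

**Corollary 2 (Theorem 1 of [1]).** *Under Assumptions 1–3, let $s_1=1$ and let the integers $s_2,\dots,s_r$ satisfy*

$$
\begin{aligned}
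s_{k+1}\ge{}&\max_{j\le k}\left\{s_j+\frac1{\lambda_j}\hat W\Bigl(\frac{m_j\lambda_j}{k}\Bigr)+\frac1{\lambda_j}\hat W\Bigl(\frac{\mathcal T_{k+1}\,m_j\lambda_j}{6k\mathcal R_jC_{k+1}}\Bigr)\right\}\\
&+\frac{(k+1)m_k}{1-m_k}+2+\frac{\hat W(m_k\lambda_k)}{\lambda_k}.
\end{aligned}\tag{8}
$$

*Then (6) holds. In particular, for every $k\in[r]$ and $\ell\ge s_k-1$,*

$$
G_{k,\ell}\le3\mathcal R_k(\ell-s_k+2)\,m_k^{\ell-s_k+1}. \tag{9}
$$

**Remark 1 (What the proof uses).** The contraction (3) is applied only in rounds $\ell\ge s_k$, and (4) only in round $s_k-1$. If we take $s_1=2$, then $s_k-1\ge k$, so the estimate in that round has been projected. With this choice, (7) holds for arbitrary starting points.

**Remark 2 (The hidden logarithm).** Both (6) and (8) involve $\log\frac1{1-m_k}$, which the $\widetilde{\mathcal O}$ notation suppresses. The simplified warm-up formula in [1, Appendix D.2] absorbs this logarithm into absolute constants. Appendix B shows that it cannot be dropped.

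**Self-Correction.** Substituting (7) into (2) gives convergence of the targets, again without a linear prefactor.

**Corollary 3 (Self-Correction).** *In the setting of Theorem 1, for $\ell\ge s_k$,*

$$
\|Y_{k,\ell}-Y_k^\star\|\le2\sum_{j<k}\mathcal R_j\,m_j^{\ell-s_j}.
$$

*Table 1: The two convergence proofs.*

| Ingredient | Proof in [1] | This proof |
|---|---|---|
| Perturbation theorems | Weyl, Wedin | None |
| Range of the mismatch bound | Within half a gap | Every target |
| Lemmas | Seven | Two |
| Error recursions | Three | One |
| Piecewise surrogate sequences | Two | None |
| Nontrivial warm-up conditions | Three | One |
| Prefactor | $3\mathcal R_k(\ell-s_k+2)$ | $2\mathcal R_k$ |

## 5 Discussion and Conclusion

With a global mismatch bound, parallel deflation is governed by a triangular system of linear inequalities. The warm-up serves only to normalize the constant in (7). The particular rates (5) are also inessential. The induction works for any $m_1<\dots<m_r<1$ with $m_k\ge\mathcal F_k$, provided that $12k\kappa_{k+1}m_k^{s_{k+1}-s_k}\le m_{k+1}-m_k$. Thus worker $k$ converges at every geometric rate in the interval $(\max_{j\le k}\mathcal F_j,\,1)$, whereas (5) forces $m_k\ge1-1/k$.

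**Limitations and future work.** Like the original theorem, ours concerns the noiseless bilinear model and takes contraction of the subroutine as a hypothesis. We do not verify that hypothesis for particular solvers or treat nonlinear fine-tuning losses.

## A Complete Proofs

### A.1 Supporting Lemmas

**Lemma 4 (Global Mismatch Bound).** *For every $k\in[r]$ and $\ell\ge1$, we have $B_{k,\ell}\le2\kappa_k\|Y_{k,\ell}-Y_k^\star\|$.*

*Proof.* Abbreviate $\bar Z=\bar Z_{k,\ell}$ and put

$$
H=\bar Z-Z_k^\star,\qquad E=Y_{k,\ell}-Y_k^\star,\qquad N=\sum_{j>k}Z_j^\star,\qquad \rho=\frac{\sigma_{k+1}}{\sigma_k}.
$$

*Step 1 (Curvature).* The matrix $M=\rho Z_k^\star+N$ is $Y_k^\star$ with its top singular value lowered to $\sigma_{k+1}$, so $\|M\|_2=\rho\|Z_k^\star\|$. Since $\bar Z=xy^\top$ for some vectors $x$ and $y$, we have $\langle M,\bar Z\rangle=x^\top My\le\|M\|_2\|\bar Z\|$. Therefore

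$$
2\langle\rho Z_k^\star+N,\bar Z\rangle\le2\rho\|Z_k^\star\|\,\|\bar Z\|\le\rho\bigl(\|Z_k^\star\|^2+\|\bar Z\|^2\bigr).
$$

Subtracting $2\rho\langle Z_k^\star,\bar Z\rangle$ and using $\langle N,Z_k^\star\rangle=0$ gives

$$
2\langle N,H\rangle\le\rho\|H\|^2. \tag{10}
$$

*Step 2 (Optimality).* The matrix $Z_k^\star$ is feasible in (1), so $\|N+E-H\|^2\le\|N+E\|^2$. Expanding, then applying (10) and Cauchy–Schwarz,

$$
\|H\|^2\le2\langle N,H\rangle+2\langle E,H\rangle\le\rho\|H\|^2+2\|E\|\,\|H\|.
$$

Since $1-\rho=1/\kappa_k$, it follows that $\|H\|\le2\kappa_k\|E\|$. ∎

**Lemma 5 (Total Error Recurrence).** *For every $k\in[r]$ and $\ell\ge k$,*

$$
G_{k,\ell}\le\mathcal F_k\,G_{k,\ell-1}+4\kappa_k\sum_{j<k}G_{j,\ell-1}.
$$

*Proof.* The map $\Pi_Q$ is nonexpansive and fixes $Z_k^\star$. By (3) and two triangle inequalities,

$$
G_{k,\ell}\le\|\tilde Z_{k,\ell}-Z_k^\star\|\le\mathcal F_k\|Z_{k,\ell-1}-\bar Z_{k,\ell}\|+B_{k,\ell}\le\mathcal F_k\,G_{k,\ell-1}+2B_{k,\ell}.
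$$

Now apply Lemma 4 and (2). ∎

We have imposed (3) before the projection, as the proof in [1] does. If it is imposed on the projected estimate instead, the same display holds with $Z_{k,\ell}$ in place of $\tilde Z_{k,\ell}$.

### A.2 Proof of Theorem 1

The right side of (6) is less than $1$, so the $s_k$ increase strictly and $s_k\ge k$. We use strong induction on $k$.

**Base case ($k=1$).** The sum in Lemma 5 is empty, so $G_{1,\ell}\le\mathcal F_1^{\ell}G_{1,0}\le\mathcal R_1m_1^\ell$.

**Inductive step.** Assume (7) for workers $1,\dots,k$, and set

$$
g_t=\frac{G_{k+1,\,s_{k+1}-1+t}}{\mathcal R_{k+1}}\qquad(t\ge0).
$$

By (4), $g_0\le1$. For $j\le k$ we have $m_j\le m_k$, $s_j\le s_k$ and $\mathcal R_j\le Q+1\le\frac32\mathcal R_{k+1}$. The inductive hypothesis therefore gives

$$
G_{j,\,s_{k+1}-1+t}\le3\mathcal R_{k+1}\,m_k^{s_{k+1}-s_k+t}.
$$

Insert this into Lemma 5 for worker $k+1$ in round $s_{k+1}+t$. Using (6) and $(1-m_k)/(k+1)\le m_{k+1}-m_k$, we get

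$$
g_{t+1}\le m_{k+1}\,g_t+12k\kappa_{k+1}\,m_k^{s_{k+1}-s_k+t}\le m_{k+1}\,g_t+(m_{k+1}-m_k)\,m_k^t .
$$

Equivalently,

$$
g_{t+1}+m_k^{t+1}\le m_{k+1}\bigl(g_t+m_k^t\bigr).
$$

Hence $g_t\le m_{k+1}^t(g_0+1)\le2m_{k+1}^t$, which is (7) for worker $k+1$. ∎

### A.3 Proof of Corollary 2

We have $m_j\lambda_j\le\min\{1/e,\,1-m_j\}$, $\mathcal T_{k+1}\le1$, $\mathcal R_j\ge2$ and $C_{k+1}\ge3\kappa_{k+1}$. In particular, every argument $a$ of $\hat W$ in (8) lies in $(0,1/e]$, and $e^{-\hat W(a)}=a/\hat W(a)\le a$.

Take $j=k$ in (8) and discard the second line, which is positive. Then

$$
m_k^{s_{k+1}-s_k}=e^{-\lambda_k(s_{k+1}-s_k)}\le\frac{m_k\lambda_k}{k}\cdot\frac{\mathcal T_{k+1}\,m_k\lambda_k}{6k\mathcal R_kC_{k+1}}\le\frac{1-m_k}{36k^2\kappa_{k+1}}.
$$

This implies (6), because $3k\ge k+1$. Theorem 1 then gives (7), which implies (9). ∎

## B The Logarithm in the Warm-Up

This appendix supports Remark 2 and is not used in the proofs above. Take $\mathcal F_k=1-\delta/k$, so that (5) gives $m_k=\mathcal F_k$. For fixed $Y$, $Q$ and $r$, a schedule without the factor $\log\frac1{1-m_k}$ would allow $s_r=\mathcal O(1/\delta)$. That is too short even for (9).

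**Proposition 6.** *Let $r=8$, $X=I_8$ and $Q=2$. Fix $Y=\operatorname{diag}(\sigma_1,\dots,\sigma_8)$ satisfying Assumption 2, and fix $K>0$. For all sufficiently small $\delta>0$, there are starting points of norm at most $Q$ and subroutine outputs obeying (3) with $\mathcal F_k=1-\delta/k$, such that (9) fails for worker $8$ whenever $1\le s_8\le K/\delta$.*

*Proof.* *Step 1 (Construction).* Let $P_k=e_ke_{k+1}^\top$. Start worker $1$ at $Z_1^\star+2\delta^2P_1$ and every other worker at its ideal component. From round $1$ on, run consecutive stages $k=1,\dots,7$. The rounds of stage $k$ are indexed by $t=0,\dots,t_k$, where $t_k=\lceil k\delta^{-1}\log(1/\delta)\rceil$.

At index $t$ of stage $k$, workers $k$ and $k+1$ hold the rank-1 matrices $Z_k^\star+x_tP_k$ and $Z_{k+1}^\star+y_tP_k$, where

$$
x_t=\delta^2(-\mathcal F_k)^t,\qquad y_t=-(1+\mathcal F_k)\,\delta^2\,t\,(-\mathcal F_k)^{t-1}.
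$$

All other workers hold their ideal components. No worker moves before it is activated. After stage $7$, let the subroutine return ideal fits.

Since $t\mathcal F_k^{t-1}\le k/\delta$, we have $|x_t|+|y_t|=\mathcal O(\delta)$, so the projection is inactive during the stages. Also $\mathcal F_k^{t_k-1}\sim\delta$ as $\delta\to0$. Thus $|y_{t_k}|\sim2k\delta^2\log(1/\delta)$, which exceeds $4\delta^2$ for small $\delta$.

*Step 2 (Contraction).* Round $1$ halves the error of worker $1$, which (3) permits. In the round following index $t$ of stage $k$, every target has orthogonal columns, so its ideal fit keeps the longest column. That fit is $Z_{k+1}^\star-x_tP_k$ for worker $k+1$, and $Z_j^\star$ for every other worker $j$. Within a stage, (3) therefore follows from

$$
x_{t+1}=-\mathcal F_kx_t,\qquad y_{t+1}+x_t=-\mathcal F_k(y_t+x_t),\qquad \mathcal F_k\le\mathcal F_{k+1}.
$$

On passing to stage $k+1$, every worker other than $k+1$ holds its ideal fit. The distance of worker $k+1$ from its ideal fit falls from $|x_{t_k}+y_{t_k}|\ge3\delta^2$ to $(\delta^4+x_{t_k}^2)^{1/2}\le\sqrt2\,\delta^2$. So (3) holds in this round too.

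*Step 3 (Failure of the bound).* Stage $7$ ends in a round $\ell=28\delta^{-1}\log(1/\delta)+\mathcal O(1)\ge s_8$, and there $G_{8,\ell}\ge4\delta^2$. The right side of (9) is at most

$$
3\mathcal R_8(\ell+1)\,e^{-(\delta\ell-K)/8}=\mathcal O\bigl(\delta^{5/2}\log(1/\delta)\bigr),
$$

which is less than $4\delta^2$ for small $\delta$. ∎
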